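# Multi-dueling Bandits with One Missing Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-dueling bandit, the learner fills $m$ slots with arms in every round and sees some of the duels among them. Sui et al. (2017) state an $O(K\ln T/\Delta)$ regret rate under a condition on pairwise preferences alone, and allow feedback ranging from all pairs to the winner only. We determine which feedback supports this rate when $m$ is fixed and the slots are ranked by independent random scores. The rate is attainable exactly when the feedback admits an unbiased estimate of a slot's rank. Every other mechanism forces worst-case regret $\Omega(T^{5/6})$, and some mechanism attains that exponent. For $m\ge3$, withholding only the duel between the two lowest slots forces *linear* regret on every algorithm, even with exactly linear preferences. If the best arm is stochastically dominant, learning is possible again, and top-$k$ feedback has minimax regret of order $T(K/T)^{1/(m-k+1)}$ for $k<m$ and $T\ge K$.

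## 1 Introduction

A user who is shown several options will often name a favorite or two, but will seldom sort the options she dislikes. Sui et al. (2017) designed SelfSparring to accept such incomplete answers. Their convergence and regret theorems assume Approximate Linearity, a condition on pairwise preferences, and state no restriction on which duels are reported. We ask how far guarantees of this form can extend.

The obstacle is that whether a duel is reported may depend on its outcome. Let a safe arm score in $[1,2]$. Let a risky arm score in $[0,1]$ with probability $\alpha=(\sqrt5-1)/2$, and in $[2,3]$ otherwise. The safe arm wins a duel with probability $\alpha\approx0.618$. Now fill three slots and report only the winner. A lone risky arm wins with probability $1-\alpha$, and a lone safe arm wins with probability $\alpha^2=1-\alpha$. No experiment can therefore tell which arm is which.

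This example hides one duel out of three, and one might expect the problem to disappear when almost all duels are seen. Our main result is that it persists for every $m\ge3$ when just one of the $\binom m2$ duels is hidden. We also characterize the mechanisms that support the usual rate, and find the exact exponents under stochastic dominance.

The table shows the resulting minimax regret for independent scores, fixed $m\ge4$ and $T\ge K\ge2$. Constants depend on $m$.

| Feedback | Duels seen | Linear preferences | Dominant best arm |
|---|---|---|---|
| All pairs | $\binom m2$ | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT})$ |
| All but the lowest duel | $\binom m2-1$ | $\Theta(T)$ | $\Theta(K^{1/3}T^{2/3})$ |
| Best and worst | $2m-3$ | $\Omega(T^{5/6})$ | $\Theta(\sqrt{KT})$ |
| Winner | $m-1$ | $\Theta(T)$ | $\Theta(K^{1/m}T^{1-1/m})$ |

The arguments of Sui et al. treat every reported duel as a fair sample of the pairwise preference. If that is read as an additional hypothesis, our results do not contradict their theorems. They show that the hypothesis cannot simply be dropped, for SelfSparring or for any other algorithm.

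## 2 Background

### 2.1 Multi-dueling Bandits

Du et al. (2020) give a finite-time analysis for multi-dueling with pairwise feedback. Positive results for partial rankings use assumptions beyond the preference matrix:

- Saha and Gopalan (2019) assume the Plackett–Luce model.
- Saha and Gopalan (2020) allow general additive noise with a lower bound on an "advantage ratio".
- Agarwal et al. (2020) assume that one arm is the likeliest winner of every set containing it.
- Akash et al. (2026) obtain logarithmic and square-root regret for a choice model built from pairwise probabilities.

The closest negative result is due to Cesa-Bianchi and Papini (2026). They prove linear regret for several winner-feedback models by constructing reward laws with identical feedback. Their regret is measured in numerical rewards. Ours is defined by the duels themselves, and all but one of those are observed. Alovisetti et al. (2026) compare winner and full-ranking feedback for ranking recovery under log-concave noise.

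It is classical that pairwise and multiway comparisons of independent variables can disagree, and our opening example uses the same kind of dice (Steinhaus and Trybuła, 1959; Blyth, 1972). The criterion in Theorem 1 is analogous to observability in partial monitoring (Bartók et al., 2014).

### 2.2 Dueling Bandits

Our algorithms use a two-slot subroutine.

**Fact 1** (Saha and Gaillard, 2022, Theorem 3 and Corollary 1). *Suppose arm $i$ beats arm $j$ with probability $\frac12+\psi(i,j)$, where $\psi$ is skew-symmetric and $\psi_{\min}=\min_{j\ne i^*}\psi(i^*,j)>0$. For $T\ge2$ and an absolute constant $C$, the pairs $(i_t,j_t)$ chosen by Versatile-DB satisfy*
$$\mathbb E\sum_{t\le T}[\psi(i^*,i_t)+\psi(i^*,j_t)]\le C\min\{\sqrt{KT},\,K\ln T/\psi_{\min}\}.$$

### 2.3 Words and Paths

Ranking probabilities of independent variables are iterated integrals in the sense of Chen (1957). Abels and Vinberg (2019) relate pairwise comparison probabilities to two-step nilpotent semigroups, and Turvey (2026) studies the laws of full rankings. We use the $m$-step version of this correspondence, together with the idea of Mal'cev (1953) that nilpotent groups satisfy identities without inverses. Short identities come from the following result.

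**Fact 2** (Dudík and Schulman, 2003). *For $m\ge3$ there are two distinct binary words of the same length $D\le\exp(C\ln^2m)$ in which every word of length at most $m$ occurs equally often as a subsequence. The constant $C$ is absolute.*

## 3 Feedback from Independent Scores

An *instance* gives each of $K\ge2$ arms a continuous distribution function $F_i$. In each round the learner chooses $b\in[K]^m$, with repetitions allowed. Slot $s$ draws a hidden score $\xi_s\sim F_{b(s)}$, independently across slots and rounds. Let $\pi(s)$ be its rank, with rank 1 the lowest. As in Sui et al., all $m$ slots must be filled. They leave the joint law of the duels open, and independent scores are our choice of that law.

The preference is $\phi(i,j)=\int F_j\,dF_i-\frac12$. We assume a best arm $i^*$ with *gap* $\min_{j\ne i^*}\phi(i^*,j)>0$. The regret is
$$R_T=\mathbb E\sum_{t\le T}\sum_{s\le m}\phi(i^*,b_t(s)).$$

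**Linear instances.** An instance is *linear* if $\phi(i,j)=u_i-u_j$ for distinct reals $u_i$. Approximate Linearity asks that $\phi(i,k)-\phi(j,k)\ge\gamma\phi(i,j)$ whenever $i\succ j\succ k$. Linear instances satisfy it with equality and $\gamma=1$. All our lower bounds use linear instances.

**Mechanisms.** A *mechanism* is a known law $Q(o\mid\pi)$ on a finite set of observations. The learner sees only $o$.

A *tiered* mechanism $(m_1,\dots,m_p)$, with $p\ge2$, cuts the ranking into consecutive tiers of these sizes, from lowest to highest. It reports the tier of each slot, or equivalently all duels between different tiers. All pairs is $(1,\dots,1)$, winner feedback is $(m-1,1)$, and top-$k$ feedback is $(m-k,1,\dots,1)$. Best and worst is $(1,m-2,1)$.

**Rank-unbiased mechanisms.** Draw a ranking $\pi$ and a slot $s$ uniformly and independently, and draw $o\sim Q(\cdot\mid\pi)$. We call $Q$ *rank-unbiased* if some real function $g$ satisfies
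$$\mathbb E[g(s,o)\mid\pi(s)=j]=j\qquad(j=1,\dots,m).\tag{1}$$
Write $Q_s(o\mid j)=\mathbb P(o\mid\pi(s)=j)$ for a fixed slot $s$. Then (1) says that $(1,\dots,m)$ lies in the span of the vectors $(Q_s(o\mid j))_{j\le m}$.

A mechanism that always reports the duel between slots 1 and 2 is rank-unbiased: take $g=1+m(m-1)\mathbf 1\{s=1,\ \text{slot 1 beats slot 2}\}$. For a tiered mechanism, $Q_s(o\mid j)$ depends only on the tier of $j$. So the only rank-unbiased tiered mechanism is all pairs.

Unless called absolute, the positive constants $c,C,\Delta_0$ may depend on $m$ and $Q$. They never depend on $K$, $T$ or the instance.

## 4 Algorithms & Results

We state the results here and prove them in Appendix A. Both of our algorithms simulate a two-slot duel in each round and pass its outcome to Versatile-DB.

**Lemma 1.** *Suppose that for each ordered pair $(i,j)$ there is a one-round experiment, using only arms $i$ and $j$, whose output lies in $[-1,1]$ and has mean $a(i,j)$. Suppose that for some $r\ge1$ and all $j$,*
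$$a(i^*,j)-a(j,i^*)\ge c\,\phi(i^*,j)^{(r+1)/2}.$$
*Then one algorithm achieves, for $T\ge2$ and gap $\Delta$,*
$$R_T\le C\min\{K^{1/(r+1)}T^{r/(r+1)},\ K\ln T/\Delta^r\}.\tag{2}$$

The sublinear lower bounds use a standard change of measure.

**Lemma 2.** *Let $\nu_0,\dots,\nu_n$ be instances with gaps at least $\Delta$, such that the best arm of $\nu_0$ is suboptimal in all the others. Let $J_1,\dots,J_n$ be disjoint sets of arms that are suboptimal in $\nu_0$. Suppose that for each $b$ and $l\ge1$, the one-round feedback laws satisfy $\mathrm{KL}(\nu_0\|\nu_l)\le\kappa\,\mathbf 1\{b\text{ contains an arm of }J_l\}$. Then every algorithm has*
$$\max_{0\le l\le n}R_T(\nu_l)\ge\frac{n\Delta}{2\kappa}\ln\Big(1+\frac{\kappa mT}{8n}\Big).$$

### 4.1 General Mechanisms

**Theorem 1.** *Fix $m\ge2$ and a mechanism $Q$.*

*(a) If $Q$ is rank-unbiased, one algorithm has $R_T\le C\min\{\sqrt{KT},K\ln T/\Delta\}$ on every instance with gap $\Delta$, for all $T\ge2$.*

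*(b) Otherwise, for every $K\ge2$ and $\Delta\le\Delta_0$ there are two linear instances with gaps at least $\Delta$ such that, for every algorithm and every $T$, one of them has*
$$R_T\ge c\,\Delta^{-5}\ln(1+T\Delta^6).$$
*In particular, the minimax regret is at least $cT^{5/6}$.*

*(c) For $m=6$, some mechanism that is not rank-unbiased admits the bound (2) with $r=5$.*

Thus, for fixed $K$, no mechanism has a minimax exponent strictly between $1/2$ and $5/6$. In the instances of part (b), the first-order signal vanishes because (1) fails. The second-order signal is unchanged when all preferences are reversed, which leaves a signal of size $O(\Delta^3)$.

### 4.2 One Missing Comparison

Linear regret requires the signal to vanish exactly, for every way of filling the slots. We arrange this algebraically.

Let $\mathcal A$ be the real algebra in noncommuting letters $X,Y$, with all words longer than $m$ set to zero. Write $\langle S,w\rangle$ for the coefficient of the word $w$ in $S$, and put $A=XY-YX$.

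A *path* is a product $e^{t_1Z_1}\cdots e^{t_NZ_N}$ with $Z_l\in\{X,Y\}$ and real $t_l$. Its *length* is $\sum_l|t_l|$, and it is *positive* if all $t_l\ge0$. Equations between paths refer to their values in $\mathcal A$. Positive paths encode pairs of score laws.

**Lemma 3.** *Let $S$ be a positive path with $\langle S,X\rangle=\langle S,Y\rangle=L>0$. There are laws $F_X,F_Y$ with piecewise constant densities such that, for every word $w$ of length $n\le m$ and independent $\xi_j\sim F_{w_j}$,*
$$\mathbb P(\xi_1<\dots<\xi_n)=L^{-n}\langle S,w\rangle.$$

Multiplying $S$ on the left by $e^A$ changes the pairwise preference. Its only effect on rankings of $m$ slots is to move probability between rankings that differ in their two lowest slots. The difficulty is to make both $S$ and $e^AS$ positive paths. We first write $e^A$ as a path with signs, and then remove the signs.

**Lemma 4.** *For $m\ge3$, $e^A$ equals a path whose length and number of factors are at most $\exp(C\ln^2m)$, with $C$ absolute.*

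This is a product formula for a commutator. The recursive formulas of Childs and Wiebe (2013) use a number of factors exponential in the order. We obtain a shorter one by doubling the order at each step.

**Lemma 5.** *A path with $N$ factors and length $\lambda$ equals $UV^{-1}$ for positive paths $U,V$ of length at most $\lambda D^{\lceil\log_2N\rceil}$, where $D$ is as in Fact 2.*

**Theorem 2.** *Let $m\ge3$, and take a tiered mechanism with $m_1\ge2$ or $m_p\ge2$. Index the arms by any finite subset of $[0,1]$ containing $0$ and $1$. There are two instances $\nu_\pm$ with*
$$\phi_\pm(x,x')=\pm\varepsilon(x-x'),\qquad \varepsilon\ge\exp(-C\ln^4m),$$
*whose feedback laws coincide for every $b$. Here $C$ is absolute. Consequently every algorithm has*
$$\max\{R_T(\nu_+),R_T(\nu_-)\}\ge\varepsilon mT/2\quad\text{for all }T.$$
*For winner feedback one can take $\varepsilon\ge1/200$ for every $m\ge3$.*

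The mechanism $(2,1,\dots,1)$ hides a single duel, so it is covered. Modeling dependence between arms does not help. In both instances the probability of beating any fixed arm is affine in $x$, so it lies in the space of the rank-two kernel $1+xx'$.

### 4.3 Dominant Best Arm

Call the best arm *dominant* if $F_{i^*}\le F_j$ pointwise for every $j$. This holds, for example, when scores are utilities plus identically distributed noise. The regret exponent is then set by the larger of the two extreme tiers.

**Theorem 3.** *Fix a tiered mechanism and let $r=\max\{m_1,m_p\}$.*

*(a) One algorithm satisfies (2) on every instance with a dominant best arm.*

*(b) For $K\ge2$ and $\Delta\le1/32$ there are $K$ linear instances, each with a dominant best arm and gap at least $\Delta$, such that for every algorithm and every $T$, one of them has*
$$R_T\ge c\,K\Delta^{-r}\ln(1+T\Delta^{r+1}/K).$$

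*For $T\ge K$, the minimax regret under dominance is therefore $\Theta(K^{1/(r+1)}T^{r/(r+1)})$.*

With top-$k$ feedback, each further rank withheld costs another factor $1/\Delta$ in the worst case. Asking for just the best and the worst slot gives the rate $K\ln T/\Delta$.

## 5 Conclusions

With independent scores and a fixed number of slots, linear pairwise preferences do not make partial feedback learnable. Which duels are reported matters more than how many. One fixed duel per round supports logarithmic regret, while all duels except the lowest do not even support convergence.

Several questions remain. We have not optimized the dependence on $m$ in Theorems 1 and 3. We do not know whether best-and-worst feedback permits sublinear regret without dominance when $m\ge4$.

The largest preference that one missing duel can conceal is also open. Splitting the slots evenly between arms $0$ and $1$ creates $\lfloor m^2/4\rfloor$ duels between them. At most one is hidden, so $2\varepsilon\lfloor m^2/4\rfloor\le1$. Theorem 2 gives a quasi-polynomial bound in the other direction.

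## A Proofs

### Proof of Lemma 1

When Versatile-DB requests $(i,j)$, toss a fair coin. On heads, run experiment $(i,j)$ and let $z$ be its output. On tails, run experiment $(j,i)$ and let $z$ be minus its output. Declare $i$ the winner with probability $(1+z)/2$.

This simulates the preference $\psi(i,j)=(a(i,j)-a(j,i))/4$. It is skew-symmetric, and $\psi(i^*,j)\ge\frac c4\phi(i^*,j)^{(r+1)/2}$. The true regret satisfies
$$R_T\le m\,\mathbb E\sum_t[\phi(i^*,i_t)+\phi(i^*,j_t)].$$
Jensen's inequality and Fact 1 give $R_T\le CT(\sqrt{KT}/T)^{2/(r+1)}$, which is the first bound. For the second, use $\phi(i^*,j)\le C\Delta^{-(r-1)/2}\psi(i^*,j)$ and $\psi_{\min}\ge\frac c4\Delta^{(r+1)/2}$ in Fact 1. ∎

### Proof of Lemma 2

Let $R$ be the maximum regret. Under $\nu_0$, some $J_l$ receives at most $R/(n\Delta)$ slots in expectation. By the chain rule, the divergence between the histories under $\nu_0$ and $\nu_l$ is at most $x=\kappa R/(n\Delta)$.

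Let $\mathcal E$ be the event that the best arm of $\nu_0$ receives at most $mT/2$ slots. The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E)+\mathbb P_l(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence $2R\ge\frac14mT\Delta e^{-x}$, that is, $xe^x\ge\kappa mT/(8n)$. The claim follows from $e^{2x}\ge1+xe^x$. ∎

### Proof of Theorem 1

**(a)** Put arm $i$ in a uniformly random slot $s$ and arm $j$ in all other slots. By exchangeability, given $\pi(s)=k$, the pair $(s,\pi)$ is uniform among pairs with $\pi(s)=k$. So (1) gives
$$\mathbb E\,g(s,o)=\mathbb E\,\pi(s)=\tfrac{m+1}2+(m-1)\phi(i,j).$$
Apply Lemma 1 with output $g/\max|g|$ and $r=1$.

**(b)** Since (1) has no solution, there is $d\in\mathbb R^m$ with
$$\sum_jd_jQ_s(o\mid j)=0\ \text{ for all }s,o,\qquad\sum_jj\,d_j=m-1.$$
Summing the first equation over $o$ gives $\sum_jd_j=0$.

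The polynomials $\beta_j(x)=\binom{m-1}{j-1}x^{j-1}(1-x)^{m-j}$ are linearly independent, so some polynomial $h$ has $\int_0^1h\beta_j=d_j$ for all $j$. From $\sum_j\beta_j=1$ and $\sum_j(j-1)\beta_j=(m-1)x$ we get $\int_0^1h=0$ and $\int_0^1xh=1$.

Let $\nu_u$ give arm $i$ the density $1+u_ih$ on $[0,1]$. Then
$$\phi(i,j)=u_i\int_0^1 xh+u_j\int_0^1(1-x)h+\tfrac12u_iu_j\Big(\int_0^1 h\Big)^2=u_i-u_j.$$
Take $u_1=2\Delta$, $u_K=-2\Delta$, and the other $u_i$ distinct in $[-\Delta,\Delta]$. Put $\Delta_0=1/(4\|h\|_\infty)$, so all densities are at least $\frac12$. The instances $\nu_u$ and $\nu_{-u}$ are linear, have gaps at least $\Delta$, and have different best arms.

For a fixed $b$, the probability of observing $o$ is
$$P_u(o)=\int_{[0,1]^m}Q(o\mid\pi(\xi))\prod_s\big(1+u_{b(s)}h(\xi_s)\big)\,d\xi.$$
Expand the product. Under Lebesgue measure, given $\xi_s$, slot $s$ has rank $j$ with probability $\beta_j(\xi_s)$, and the other slots are in uniform order. The terms of degree one therefore sum to
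$$\sum_su_{b(s)}\sum_jd_jQ_s(o\mid j)=0.$$
The terms of even degree agree for $u$ and $-u$. Hence $|P_u(o)-P_{-u}(o)|\le C\Delta^3P_0(o)$. Also $P_{-u}(o)\ge2^{-m}P_0(o)$, so $\mathrm{KL}\le\chi^2\le C\Delta^6$.

If $b$ contains only arm 1, the ranking is uniform in both instances and the divergence is zero. Apply Lemma 2 with $n=1$ and $J_1=\{2,\dots,K\}$. For the minimax bound, take $\Delta=\Delta_0T^{-1/6}$.

**(c)** Report the product of the $\pm1$ outcomes of the duels between slots $(1,2)$, $(3,4)$ and $(5,6)$. Under a uniform ranking, given the rank of any one slot, this product is a fair sign: exchanging the two slots of another pair flips it. So (1) fails. Playing $(i,j,i,j,i,j)$ gives mean $(2\phi(i,j))^3$, and Lemma 1 applies with $r=5$. ∎

### Proof of Lemma 3

For each factor $e^{t_lZ_l}$, let $F_{Z_l}$ spread mass $t_l/L$ uniformly on $[l-1,l]$. Split the event $\xi_1<\dots<\xi_n$ according to the numbers $n_l$ of scores in these intervals. A choice of $(n_l)$ contributes $\prod_l(t_l/L)^{n_l}/n_l!$ if $w=Z_1^{n_1}\cdots Z_N^{n_N}$, and zero otherwise. The sum of the contributions is $L^{-n}\langle S,w\rangle$. ∎

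### Proof of Lemma 4

We first solve a system of power sums, using the classical cancellation at Chebyshev nodes.

**Claim.** *Let $n\ge3$ and $|c_j|\le2^j$ for $n\le j<2n$. There are at most $3n^2$ pairs $(\sigma_a,\lambda_a)\in\{\pm1\}\times[-32n,32n]$ with $\sum_a\sigma_a\lambda_a^j=c_j$ for all these $j$.*

For $n\le k<2n$ and $\rho\ge0$, consider the $2k$ pairs $((-1)^a,2\rho\cos(\pi a/k))$ with $0\le a<2k$. With $\zeta=e^{\mathrm i\pi/k}$, their $j$th signed power sum is
$$\rho^j\sum_l\binom jl\sum_a\zeta^{a(j-2l+k)}.$$
Since $j<2k$, only $j-2l=\pm k$ contributes. The sum is thus $4k\binom j{(j-k)/2}\rho^j$ when $j-k$ is even and nonnegative, and zero otherwise.

The system is therefore triangular. For $k=n,\dots,2n-1$ in turn, choose $\rho_k$ and an overall sign for these pairs so that the $k$th equation holds. This uses at most $3n^2$ pairs. Since $\binom j{(j-k)/2}\le(2n)^{j-k}$,
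$$\rho_j^j\le\tfrac12\,2^j+\sum_{n\le k<j}(2n)^{j-k}\rho_k^j.$$
Put $q=(8n)^{1/n}$. We show $\rho_j\le2q^{j-n}$ by induction. For $k<j$ the hypothesis gives $\rho_k^j\le(2q^{j-n})^j(8n)^{-(j-k)}$. The right side above is then at most $(2q^{j-n})^j(\frac12+\frac13)$. Hence $\rho_j\le16n$, which proves the claim.

**Doubling the order.** Let $\mathcal A_n$ be the span of the words of length at least $n$. Let $\delta_\lambda$ multiply words of length $j$ by $\lambda^j$. It acts on a path by multiplying every $t_l$ by $\lambda$. Put $\mathrm{Ad}_\tau E=e^{\tau A}Ee^{-\tau A}$, so that $\delta_\lambda\mathrm{Ad}_\tau=\mathrm{Ad}_{\lambda^2\tau}\delta_\lambda$.

The path $e^Xe^Ye^{-X}e^{-Y}$ equals $e^A$ modulo $\mathcal A_3$. Suppose a path $U$ equals $(1+E)e^A$ with $E\in\mathcal A_n$ and $n\ge3$. We work modulo $\mathcal A_{2n}$, where the product of two elements of $\mathcal A_n$ vanishes. Define
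$$\Gamma=\sum_{i=0}^3\mathrm{Ad}_{i/4}\,\delta_{1/2},\qquad H=(\Gamma-I)E.$$
Since $\delta_{1/2}U=(1+\delta_{1/2}E)e^{A/4}$, the path $V=(\delta_{1/2}U)^4U^{-1}$ satisfies $V\equiv1+H$.

By induction, $\Gamma^k=\sum_{0\le i<4^k}\mathrm{Ad}_{i/4^k}\,\delta_{2^{-k}}$. On $\mathcal A_n/\mathcal A_{2n}$ its norm is $O(4^k2^{-kn})$ as $k\to\infty$, which is summable. Hence $-E\equiv\sum_{k\ge0}\Gamma^kH$.

On the same space, $\mathrm{Ad}_s$ is a polynomial in $s$ of degree less than $n$. So $\mathrm{Ad}_s=\sum_{\tau=0}^{n-1}\Lambda_\tau(s)\mathrm{Ad}_\tau$, where $\Lambda_\tau$ are the Lagrange polynomials for the nodes $0,\dots,n-1$. For $s\in[0,1]$ we have $|\Lambda_\tau(s)|\le\binom{n-1}\tau\le2^{n-1}$. Writing $H_j$ for the part of $H$ of degree $j$, we obtain
$$-E\equiv\sum_{\tau=0}^{n-1}\mathrm{Ad}_\tau\sum_{j=n}^{2n-1}c_{\tau j}H_j,\qquad c_{\tau j}=\sum_{k\ge0}2^{-kj}\sum_{0\le i<4^k}\Lambda_\tau(i/4^k).$$
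Here $|c_{\tau j}|\le2^{n-1}\sum_k2^{-k(j-2)}\le2^j$.

For each $\tau$, the claim gives a path
$$M_\tau=\prod_a(\delta_{\lambda_a}V)^{\sigma_a}\equiv1+\sum_jc_{\tau j}H_j.$$
Conjugation by $U^\tau$ acts on $\mathcal A_n/\mathcal A_{2n}$ as $\mathrm{Ad}_\tau$. Therefore
$$U'=\Big(\prod_{\tau=0}^{n-1}U^\tau M_\tau U^{-\tau}\Big)U\equiv(1-E)(1+E)e^A\equiv e^A.$$

The path $U'$ consists of at most $n(15n^2+2n)+1\le16n^3$ copies of $U^{\pm1}$, each scaled by at most $32n$ in absolute value. Apply this step for $n=3,6,12,\dots$ until $n>m$, when $\mathcal A_n=0$. There are $O(\ln m)$ steps, and each multiplies the length and the number of factors by at most $512m^4$. ∎

### Proof of Lemma 5

Let $W,W'$ be the words of Fact 2, and substitute positive paths $S,S'$ for their two letters. Expand $W(S,S')$ in $S-1$ and $S'-1$. The coefficient of each monomial is its number of occurrences as a subsequence of $W$, and monomials with more than $m$ factors vanish. Thus $W(S,S')=W'(S,S')$.

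Paths are invertible, so we may cancel the longest common prefix of $W$ and $W'$. This leaves
$$SM=S'M',\tag{3}$$
where $M$ and $M'$ are products of fewer than $D$ copies of $S$ and $S'$.

Now let $U_1,V_1,U_2,V_2$ be positive paths of length at most $\mu$. Apply (3) with $S=V_1$ and $S'=U_2$. Then
$$(U_1V_1^{-1})(U_2V_2^{-1})=(U_1M)(V_2M')^{-1},$$
and $U_1M$ and $V_2M'$ are positive paths of length at most $D\mu$. A single factor is a fraction of positive paths of length at most $\lambda$, one of them empty. Combine the $N$ factors along a balanced binary tree. ∎

### Proof of Theorem 2

**Two arms.** Assume $m_1\ge2$. The case $m_p\ge2$ follows by negating all scores.

By Lemmas 4 and 5, there are positive paths $U=e^AV$ of length at most $\exp(C\ln^4m)$. Their coefficients of degree one agree. Appending the same factors to both on the right preserves the relation. Append one factor so that the coefficients of $X$ and $Y$ have a common value $\ell\le\exp(C\ln^4m)$.

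Put $\operatorname{ar}(S)=\langle S,XY\rangle-\langle S,YX\rangle$. Then $\operatorname{ar}(U)=\operatorname{ar}(V)+2$, and both values lie in $[-\ell^2,\ell^2]$. Appending $e^{tX}e^{tY}$ adds $t^2$ to both, and appending $e^{tY}e^{tX}$ subtracts $t^2$. For a suitable $t\le\ell$ we therefore obtain positive paths with
$$S_+=e^AS_-,\qquad\operatorname{ar}(S_\pm)=\pm1,\qquad\langle S_\pm,X\rangle=\langle S_\pm,Y\rangle=L\le2\ell.$$
Lemma 3 turns these into two pairs of laws $(F_X^\pm,F_Y^\pm)$ with $\phi_\pm(Y,X)=\pm\varepsilon$, where $\varepsilon=1/(2L^2)$.

The difference $S_+-S_-$ has the form $(XY-YX)G$ with $G\in\mathcal A$. If $w'$ is the word $w$ with its first two letters exchanged, it follows that
$$\langle S_+,w\rangle+\langle S_+,w'\rangle=\langle S_-,w\rangle+\langle S_-,w'\rangle.$$
Fix $b\in\{X,Y\}^m$, and pair each ranking with the one obtained by exchanging its two lowest slots. By Lemma 3, each pair has the same total probability in both instances. The two rankings in a pair give the same feedback, so the feedback laws coincide.

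**Winner feedback.** Here a direct construction gives a larger $\varepsilon$. Start with both arms uniform on $[0,1]$, and modify them on disjoint intervals called blocks. On a *positive* block, move the mass of $Y$ uniformly to the upper half and the mass of $X$ to the lower half. On a *negative* block, do the reverse. A block $[s,t]$ contributes $\pm(t-s)^2/2$ to $\phi(Y,X)$.

Suppose $k$ slots hold $Y$. A block affects the winner only when the highest score falls in it, so the effects of different blocks add. A positive block $[s,t]$ changes the probability that some $Y$-slot wins by
$$(t^k-s^k)t^{m-k}-\tfrac km(t^m-s^m).$$
For $s=2t/3$ this equals $t^me_k$, where $e_k$ does not depend on $t$.

Define $t$ by $t^m+0.6^m=1$. Since $0.92^3+0.6^3<1$, we have $0.92\le t\le1$. Choose the blocks as follows:

- In $\nu_+$, use the positive blocks $[0.4,0.6]$ and $[2t/3,t]$.
- In $\nu_-$, use the positive block $[2/3,1]$.
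- In both, use the negative block $[0,z]$, where $z^2=(t^2+1.36)/18$.

The blocks within each instance are disjoint, because $z<0.4$ and $2t/3>0.6$. For every $k$, the positive blocks contribute $e_k$ in both instances, and the negative block is shared. Copies of an arm are exchangeable, so the winning slot has the same law in both. Finally,
$$\phi_\pm(Y,X)=\pm\frac{t^2-0.64}{36},\qquad\frac{t^2-0.64}{36}>\frac1{200}.$$

**More arms and regret.** In either construction, give arm $x$ the law $(1-x)F_X^\pm+xF_Y^\pm$. Then
$$\phi_\pm(x,x')=\pm\varepsilon\,[x(1-x')-(1-x)x']=\pm\varepsilon(x-x').$$
Conditioning on the mixture component of each slot shows that the feedback laws still coincide. Any algorithm's actions therefore have the same law in both instances. A slot holding $x$ costs $\varepsilon(1-x)$ in $\nu_+$ and $\varepsilon x$ in $\nu_-$. Hence $R_T(\nu_+)+R_T(\nu_-)=\varepsilon mT$. ∎

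### Proof of Theorem 3

**(a)** In experiment $(i,j)$, put $i$ in slot 1 and $j$ elsewhere. Output the average of two indicators: that slot 1 is outside the lowest tier, and that it is in the highest tier. The mean is $a(i,j)=\mathbb E\,B(F_j(\xi))$ with $\xi\sim F_i$, where
$$B(x)=\tfrac12\mathbb P(\mathrm{Bin}(m-1,x)\ge m_1)+\tfrac12\mathbb P(\mathrm{Bin}(m-1,x)\ge m-m_p).$$
Differentiating the binomial tails gives
$$B'(x)\ge\tfrac12x^{m_1-1}(1-x)^{m-1-m_1}+\tfrac12x^{m-1-m_p}(1-x)^{m_p-1}\ge2^{-m}\min\{x,1-x\}^{r-1}.$$

Fix $j\ne i^*$ and write $\phi=\phi(i^*,j)$. Let $h(x)=x-\mathbb P(F_j(\xi)\le x)$ with $\xi\sim F_{i^*}$. Dominance gives $h\ge0$ and $a(j,i^*)\le\int_0^1B$. Integration by parts gives
$$\int_0^1h=\phi,\qquad a(i^*,j)=\int_0^1B+\int_0^1B'h.$$

We show that $h$ cannot concentrate near the endpoints. Put $\delta=\sqrt{\phi/6}<1/3$ and $I=\int_\delta^{1-\delta}h$. Since $h(x)\le x$, the interval $[0,\delta]$ contributes at most $\delta^2/2$ to $\int h$. Since $h(x)\le h(x-\delta)+\delta$, the interval $[1-\delta,1]$ contributes at most $I+\delta^2$. Thus $\phi\le2I+\phi/4$, so $I\ge3\phi/8$. It follows that
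$$a(i^*,j)-a(j,i^*)\ge2^{-m}\delta^{r-1}I\ge c\,\phi^{(r+1)/2}.$$
Lemma 1 gives (2).

**(b)** Put $\eta=\sqrt{8\Delta}\le\frac12$. Each score is *rare* with probability $\eta$ and *common* otherwise. A rare score of arm $i$ is uniform on $[1,2]$ with probability $v_i$, and uniform on $[0,1]$ otherwise. A common score is uniform on $[2,3]$ if $r=m_1$, and on $[-1,0]$ if not. These laws are stochastically ordered by $v_i$, and $\phi(i,j)=\eta^2(v_i-v_j)/2$.

In the base instance, let $v_1=\frac12$ and let the other $v_i$ be distinct in $[0,\frac14]$. For each $l\ge2$, form an alternative by changing $v_l$ to $\frac34$. All gaps are at least $\eta^2/8=\Delta$.

The law of the set of rare slots does not depend on the arms. If at most $r$ slots are rare, they all fall in one extreme tier, and the common slots are in uniform order. Conditional on this event, the observation is therefore uniform over its at most $m!$ possible values. The event has probability at least $(1-\eta)^m\ge2^{-m}$, and its complement has probability $\theta\le2^m\eta^{r+1}$.

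So in all these instances every observation has probability at least $2^{-m}/m!$. For any $b$, the squared differences between two feedback laws sum to at most $2\theta^2$. Hence
$$\mathrm{KL}\le\chi^2\le2^{m+1}m!\,\theta^2\le C\Delta^{r+1}.$$
The divergence from the base instance to alternative $l$ is zero unless $b$ contains $l$. Apply Lemma 2 with the $K-1$ singletons $\{l\}$.

For $T\ge K$, the choice $\Delta=\frac1{32}(K/T)^{1/(r+1)}$ gives a lower bound of order $K^{1/(r+1)}T^{r/(r+1)}$, which matches part (a). ∎
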